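\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Exact Limit of Evolutionary Pairwise Games on Preferential Attachment Networks with Degree Exponent near Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations have long indicated that cooperators prevail on growing scale-free networks when payoffs are accumulated. Analytical accounts, however, have relied on moment closures, weak selection or specially designed graphs. In this paper, we solve Fermi imitation dynamics at any fixed positive selection intensity on preferential attachment networks with $m\ge2$ edges per new node. We first let the network size tend to infinity and then let the degree exponent $\gamma$ decrease to $2$. For a class of games with nonnegative payoffs, started from independent strategies, the frequency of cooperators at time $\exp(\tau/(\gamma-2)^2)$ converges to the root of one explicit scalar equation. As $\tau\to\infty$, this root tends to $\min\{1,1/[(m-1)(b-1)]\}$ in the weak prisoner's dilemma with temptation $b$, and to $\min\{1,m/(m-1)-r\}$ in the snowdrift game with cost-to-benefit ratio $r$. At average degree four, for each $1<b<2$, each $0<r<1$ and each $\varepsilon>0$, we also prove that the large-network frequency stays above $1-\varepsilon$ at all large times, provided that $\gamma$ is close enough to $2$.
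\end{abstract}

\maketitle

\section{Introduction}

A cooperator helps others who may not return the help, so the spread of cooperation under selection needs an explanation. The prisoner's dilemma (PD) and the snowdrift game (SG) are the standard models of this conflict. In a well-mixed population, cooperators vanish in the first and coexist with defectors in the second. Restricting interactions to a network changes both outcomes \cite{NM,HD}.

The best-known effect of network structure was reported by Santos and Pacheco \cite{SP}. In their simulations on networks grown by preferential attachment \cite{BA}, cooperators predominate throughout the usual parameter ranges of both games. The accepted intuition is that a defecting hub spoils the neighborhood on which it lives, whereas a cooperating hub improves its own \cite{SPL,SF}. This idea has been analyzed on graphs with two hubs \cite{SF,Floria}. Svoboda and Chatterjee constructed special networks that provably amplify cooperation \cite{SC}, and conditions for general graphs are known under weak selection \cite{Ohtsuki,Allen}. None of these results determines the frequency of cooperators on a large preferential attachment network at fixed selection intensity.

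Another line of work approximates the dynamics by differential equations. Wang, Li and Wang \cite{WLW} adapted approximate master equations \cite{Gleeson} to pairwise games, with the aim of explaining why cooperation prevails on scale-free networks. They replace the growing network by a configuration model and close the equations by an independence assumption. Takiguchi and Hasegawa analyzed equations of this kind on regular networks under weak selection \cite{TH}. Rigorous large-network limits are known for particle systems on Galton--Watson-like graphs \cite{GR,CDR}, but they do not decide which strategy wins.

Here we study the games and the update rule of \cite{WLW} on the growing network itself, with no closure assumption. We show that the dynamics become exactly solvable as the degree exponent approaches $2$, while the average degree, the payoffs and the selection intensity stay fixed. Theorem~\ref{thm:main} gives the limiting trajectory, and Corollary~\ref{cor:eq} gives its equilibrium. At average degree four, the equilibrium is full cooperation in every SG, and in the weak PD exactly when $b\le2$. Theorem~\ref{thm:persist} shows that, strictly inside this range, almost full cooperation lasts for all time on the infinite network. To our knowledge, this is the first proof of the Santos--Pacheco effect on preferential attachment networks. The exponent $3$ of the original simulations is not covered.

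\section{Evolutionary pairwise games on growing networks}

Fix an integer $m\ge2$ and a number $\eta>0$. The network starts from two nodes joined by $m$ edges and grows to $N$ nodes. Each new node attaches $m$ edges, one after another, to earlier nodes. A node of current degree $k$ is chosen with probability proportional to $k-m+m\eta$. Multiple edges count with multiplicity. The average degree tends to $2m$ and the degree exponent is $\gamma=2+\eta$ \cite{GHHR}. The Barab\'asi--Albert model is the case $\eta=1$.

A cooperator earns $R$ from each cooperating neighbor and $S$ from each defecting one. A defector earns $T$ and $P$, respectively. The payoff $\pi_v$ of a node $v$ is the sum over its $k_v$ neighbors. Each node $u$ updates at rate one. It picks a uniform neighbor $v$ and copies its strategy with probability
\[
\frac1{1+e^{\alpha(\pi_u-\pi_v)}},\qquad 0<\alpha<\infty .
\]
Initially the nodes cooperate independently with probability $p\in(0,1)$. We write $\rho_N(t)$ for the fraction of cooperators at time $t$.

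Define
\[
U_C(x)=S+(R-S)\frac{1+(m-1)x}{m},\qquad U_D(x)=P+(T-P)\frac{(m-1)x}{m},
\]
and $\theta(x)=U_D(x)/U_C(x)$. Here $U_C$ and $U_D$ are the payoffs per edge of a cooperating and a defecting hub whose neighbors follow it with probability $1/m$ and otherwise cooperate with probability $x$. \emph{Throughout the paper we assume}
\begin{equation}\label{eq:ass}
R,T>0,\qquad S,P\ge0,\qquad \theta\text{ is strictly increasing on }(0,1].
\end{equation}
The last condition follows from the others when $P=0$, because $U_C$ is affine and positive on $[0,1]$. Thus \eqref{eq:ass} covers both games of \cite{SP,WLW}. The weak PD has $T=b>1$, $R=1$ and $S=P=0$. The SG has $T=\beta>1$, $R=\beta-1/2$, $S=\beta-1$ and $P=0$, with $r=1/(2\beta-1)$. The strict PD with $T=b$, $R=1$, $S=0$ and $0<P<\min\{1,b/(m+1)\}$ is also covered.

\section{Exact limit equation}

For $\lambda>0$, $0\le i\le m-1$ and $0\le j\le m$, let
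\begin{equation}\label{eq:D}
D_{ij}(\lambda)=\frac{ij\,(m\lambda+m+1)}{m\lambda(m^2-1-i)+(m+1)(m^2-j)} .
\end{equation}
Let $D(q,\lambda)$ be its mean for independent $i\sim\mathrm{Bin}(m-1,1-q)$ and $j\sim\mathrm{Bin}(m,1-q)$. For $q\in[0,1]$ and $0<\theta\le1$, set
\begin{equation}\label{eq:F}
F(q,\theta)=\int_\theta^{1/\theta}\bigl[1-q-D(q,\lambda)\bigr]\frac{m\lambda+m+1}{(m+1)(1+\lambda)}\,d\lambda .
\end{equation}
For $\theta>1$, set $F(q,\theta)=-F(1-q,1/\theta)$.

Since $D_{ij}\le ij/[m(m-1)]$, the bracket in \eqref{eq:F} is at least $q(1-q)$. Hence $F$ is nonincreasing in $\theta$ and has the sign of $1-\theta$ for $0<q<1$. It is locally Lipschitz and vanishes at $q=0$ and $q=1$. Let $\Phi^\theta_\sigma$ be the flow of $dq/d\sigma=F(q,\theta)$. By comparison of solutions,
\begin{equation}\label{eq:slope}
x\mapsto x-\Phi^{\theta(x)}_\sigma(q)\quad\text{increases with slope at least $1$ on }(0,1].
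\end{equation}
For $q=p$, this function is negative near $0$ and positive at $1$. So for each $\tau\ge0$ the equation
\begin{equation}\label{eq:main}
\Psi=\Phi^{\theta(\Psi)}_\tau(p)
\end{equation}
has a unique root $\Psi(\tau)\in(0,1)$. It is continuous in $\tau$ and does not depend on $\alpha$.

\begin{theorem}\label{thm:main}
Fix $m\ge2$, $\alpha>0$, $p\in(0,1)$ and a game satisfying \eqref{eq:ass}. For every $\eta>0$ and $t\ge0$, $\rho_N(t)$ converges in probability to a number $\rho_\eta(t)$ as $N\to\infty$. For every $\tau_0<\infty$,
\[
\lim_{\eta\downarrow0}\ \sup_{0\le\tau\le\tau_0}\bigl|\rho_\eta\bigl(e^{\tau/\eta^2}\bigr)-\Psi(\tau)\bigr|=0 .
\]
\end{theorem}

The picture behind the proof is as follows. For small $\eta$, nearly every node has degree $m$ and follows $m$ hubs. A hub in turn follows $m$ much larger hubs, without selection. With probability of order $\eta$, however, it has a neighbor of comparable degree, and then $\theta$ decides which strategy passes between them. By time $t$, strategies have descended through about $\eta\log t$ generations of hubs. The total selection is therefore of order $\eta^2\log t$. We make this precise in five steps.

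\subsection*{Step 1: Pass to the infinite network}

Write $\xi_v(t)=1$ if $v$ cooperates and $\xi_v(t)=0$ otherwise. Give each directed edge $(u,v)$ a Poisson clock of rate $1/k_u$. Each ring carries an independent mark $Z$ with $\Prob(Z<z)=1/(1+e^{-\alpha z})$. At the ring, $u$ copies $v$ if $\pi_v-\pi_u>Z$. Put $M=\max\{R,S,T,P\}$ and $\mu=\min\{R,T\}$. If $v$ has $n_v$ cooperating neighbors, then
\begin{equation}\label{eq:pay}
\mu n_v\le\pi_v\le Mk_v .
\end{equation}

We use one result on the network \cite[Theorem 1.5, model (D)]{GHHR}, which extends \cite{BBCS} to $\eta<1$. For each fixed radius, the empirical law of the balls around the nodes converges in probability to the law of the ball around the root of the \emph{P\'olya point tree}. We describe this tree with the age $a\in(0,1)$ of a node replaced by its \emph{level} $-(\log a)/(1+\eta)$. Older neighbors are called \emph{parents} and younger ones \emph{children}. All random choices below are independent.
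\begin{itemize}
\item The root has an exponential level of rate $1+\eta$ and a $\mathrm{Gamma}(m\eta)$ \emph{strength}.
\item A node of level $\ell$ and strength $\Gamma$ receives $m$ new parents, or $m-1$ if it was created as a child. Each has a $\mathrm{Gamma}(1+m\eta)$ strength and level $\ell+E$, with its own exponential variable $E$ of rate $\eta$.
\item The same node receives new children, whose levels form a Poisson process of intensity $\Gamma e^{\ell-y}dy$ on $[0,\ell]$. Each has a $\mathrm{Gamma}(m\eta)$ strength.
\end{itemize}

Given the level and degree of a node, the subtrees of its new children are i.i.d. The level $y$ of such a child is dominated by a standard exponential variable. Its number of children is Poisson with mean $\Gamma'(e^y-1)$, where $\Gamma'$ is its strength, and $\Prob(\Gamma'(e^y-1)\ge x)\le m\eta/x$. With $G_j\sim\mathrm{Gamma}(j)$, it follows that
\begin{equation}\label{eq:child}
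\Prob(\text{the child has at least $j$ children})\le\E\min\{1,m\eta/G_j\}.
\end{equation}
This is at most $m\eta/(j-1)$ for $j\ge2$, and it tends to $0$ with $\eta$ for $j=1$. The same bound holds for the root.

In the \emph{truncated process}, every node $v$ of degree greater than $K$ is given the payoff $Mk_v$. The bounds \eqref{eq:pay} still hold. Each update now uses at most $2K+2$ strategies, all within distance two. Tracing these dependencies backward from time $t$ reveals finitely many rings, whose number is dominated by a branching process that does not depend on the graph. So the truncated process is well defined on the tree, and it is uniformly approximated by functions of finite balls. Balls of fixed radius around two uniform nodes are disjoint with probability tending to one. Hence the truncated frequency converges in probability to $\rho^K_\eta(t)$, the probability that the root of the tree cooperates.

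To remove the truncation, fix $\eta$ and $t$, and run both processes on the finite network with the same initial strategies, clocks and marks. Call a node \emph{damaged} from the first time its two strategies differ, and let
\[
\Delta(s)=\frac1N\,\E\sum_v k_v\mathbf 1\{v\text{ is damaged by time }s\}.
\]
Let $f_v$ count the neighbors of $v$ that start as cooperators and never update in $[0,t]$. Put
\[
g_{vw}=\min\{1,e^{\alpha(Mk_w-\mu f_v)}\},\qquad J_v=\sum_{w\sim v}g_{vw}\le k_v .
\]
By \eqref{eq:pay}, the Fermi probabilities of the two processes on the edge $vw$ differ by at most $g_{vw}$, in either direction and at all times up to $t$.

In the growth of $\Delta$, the weight $k_u$ cancels the clock rate $1/k_u$. An edge with undamaged ends can cause damage only if one end has different payoffs in the two processes. That end has degree greater than $K$ or has a damaged neighbor. For any $\Lambda>0$ and a uniform node $o$, we obtain
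\begin{equation}\label{eq:gron}
\Delta'\le2(1+\Lambda)\Delta+2\E[k_o;k_o>K]+2\E[k_o;J_o>\Lambda].
\end{equation}
The root of the tree has mean degree $2m$, so the degrees $k_o$ are uniformly integrable. Both expectations therefore converge to their values on the tree.

On the tree, $\Prob(J_o>\Lambda\mid k_o=k)\le Ce^{-c\Lambda}$, with constants independent of $k$ and $\Lambda$. Indeed, only $k>\Lambda$ matters, and $f_o\ge pe^{-t}k/2$ outside probability $e^{-ck}$. In that case the neighbors of degree at most $\mu pe^{-t}k/(4M)$ contribute $O(1)$ to $J_o$. By \eqref{eq:child}, the number of other neighbors is at most $m$ plus a binomial variable of bounded mean.

Let $\bar\Delta=\limsup_K\limsup_N\Delta$. Integrating \eqref{eq:gron} gives
\[
\bar\Delta(s+d)\le e^{2(1+\Lambda)d}\bigl(\bar\Delta(s)+Ce^{-c\Lambda}\bigr).
\]
Take $d<c/2$ and let $\Lambda\to\infty$. Starting from $\bar\Delta(0)=0$, finitely many steps give $\bar\Delta(t)=0$. Thus $\rho_\eta(t)=\lim_K\rho^K_\eta(t)$ exists, and $\rho_N(t)\to\rho_\eta(t)$ in probability.

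\subsection*{Step 2: Bound the payoffs of hubs}

From now on we study the truncated process on the tree, at times $t\le K$. Fix $c_0\in(0,p)$ and a large constant $A$, and put $h=\eta^{-1/2}$. The constants $c,C$ may depend on the game and on $m,\alpha,p,c_0$, but not on $A$. Terms $o(\cdot)$ refer to $\eta\to0$ with $A$ fixed. They are uniform in $K$ and in the times and levels allowed in each statement.

A \emph{hub} is a node of degree at least $e^{h/2}$. Consider a new parent of level $\ell\ge h$. Gamma and Poisson tail bounds show that, outside probability $O(\eta^2)$, its strength and degree satisfy
\begin{equation}\label{eq:deg}
\Gamma\ge\eta^2,\qquad k=(1+O(\eta))\,\Gamma e^\ell .
\end{equation}
Also $\Prob(E<4h)=O(\sqrt\eta)$. In particular, a new parent of any node is a hub with probability $1-o(1)$.

Call an edge \emph{steep} if the degree of the parent is at least $A$ times that of the child, and \emph{flat} otherwise. Let $w$ be a new parent of $u$. The \emph{branch} $\B_w$ is the component of $w$ after the edge $uw$ is removed, together with the initial strategies, clocks and marks of its nodes. Its law depends only on the level of $w$.

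A \emph{solution} on $\B_w$ is the evolution obtained when the strategy and payoff of $u$ are replaced by arbitrary functions of time, with the payoff in $[0,Mk_w/A]$. If $uw$ is steep, then the process on the tree restricts to a solution on $\B_w$. So does any solution on a larger branch.

Let $Y_w^-(t)$ and $Y_w^+(t)$ be the minimum and maximum of $\xi_w(t)$ over all solutions. Only finitely many rings matter, so these are measurable functions of $\B_w$. For a new parent $w$ of a node of level $\ell$, define
\[
q^\pm(\ell,t)=\E\,Y^\pm_w(t),\qquad x^\pm(t)=q^\pm(0,t).
\]
The laws of $\ell+E$ and $\ell'+E$ are within total variation distance $\eta|\ell-\ell'|$. Hence
\begin{equation}\label{eq:tv}
|q^\pm(\ell,t)-q^\pm(\ell',t)|\le\eta|\ell-\ell'| .
\end{equation}
We work under the following hypothesis, which is verified in Step 5:
\[
H(t):\qquad x^-(s)\ge c_0\quad\text{for all }0\le s\le t-1 .
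\]

\begin{lemma}\label{lem:strong}
There is $\kappa>0$, independent of $A$, such that the following holds if $A\ge M/\kappa$, $\eta$ is small and $H(t)$ holds. Let $I\subset[0,t]$ be an interval. Condition on the level, strength and degree $k$ of a hub $v$.
\begin{itemize}
\item[(a)] Outside probability $C(1+|I|)e^{-ck}$, the hub is \emph{strong} on $I$. This means that all rings in $I$ on edges at $v$ have $|Z|\le\kappa k$, and that $\pi_v\ge3\kappa k$ throughout $I$, on the tree and in every solution on a branch containing $v$.
\item[(b)] If $v$ was created as a parent, then outside probability $C(1+|I|)/k$ it is \emph{quiet} on $I$. This means that $\xi_v$ is constant on $I$ in every solution on $\B_v$.
\end{itemize}
\end{lemma}

When we work inside a branch, only the rings of its own nodes count in (a). On a steep edge with a strong parent, the payoff difference exceeds every mark. So \emph{the child always copies the parent, and the parent never copies the child}. Likewise, the strong root of a branch never copies the outside node.

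\begin{proof}
Fix an integer $2\le j\le t$ and a new child $u$ of $v$. Consider the following event. The node $u$ is childless and has exactly one ring in $(j-2,j+1]$. That ring occurs at a time $s\le j-1$, has mark $Z<-Mm$, and points along a steep edge to a new parent $w$ with $Y^-_w(s)=1$.

On this event $u$ copies $w$ whatever the payoffs are, and it cooperates throughout $[j,j+1]$. By $H(t)$, \eqref{eq:child} and \eqref{eq:tv}, the probability of the event is bounded below by a positive constant. For $j=0,1$, use instead the event that $u$ starts as a cooperator and has no ring in $[0,2]$. These events are independent for different children. The Chernoff bound, \eqref{eq:pay} and a union bound over $j$ give the payoff estimate. Rings on edges at $v$ have total rate at most $k+1$, and $\Prob(|Z|>\kappa k)\le2e^{-\alpha\kappa k}$. This proves (a).

A strong hub can change only at a ring toward a parent or along a flat edge to a child. By \eqref{eq:child}, the mean number of flat edges to new children is at most $2Am\eta\le1$. So such rings have mean rate at most $(m+1)/k$, which proves (b).
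\end{proof}

\subsection*{Step 3: Count the flat edges and decouple the branches}

For a flat edge, let $\lambda\in(0,A)$ be the degree of the parent divided by that of the child.

\begin{lemma}\label{lem:flat}
Let $w$ be the root of a branch, with level $\ell\ge h$, and let $n$ be the number of flat edges at $w$ inside the branch. Then $\E[n;n\ge2]=o(\eta)$. After division by $\eta$, the mean measures of $\lambda$ over the flat edges to parents and to children converge weakly to
\begin{equation}\label{eq:meas}
\frac{m\,d\lambda}{1+\lambda}\qquad\text{and}\qquad\frac{m\lambda\,d\lambda}{1+\lambda}\qquad\text{on }(0,A),
\end{equation}
respectively. Under these rescaled measures, the level difference of the two ends and the logarithms of their strengths are tight.
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on $A$. Condition on the strength $g$ and the degree of $w$. By \eqref{eq:child}, the conditional mean of $n$ is bounded, so the failure of \eqref{eq:deg} contributes $O(\eta^2)$. When \eqref{eq:deg} holds, the number of flat edges to children is binomial with mean $O(\eta)$. Independently, each parent edge is flat with probability $O(\eta(1+g))$, because $E$ has density at most $\eta$. Hence $\E[n;n\ge2]=O(\eta^2)$.

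Let $g'$ be the strength of the other end and $d>0$ the level difference. Up to a mass $o(\eta)$, Poisson concentration lets us replace both degrees by strength times $e^{\text{level}}$, with relative error $O(\eta)$. The $\mathrm{Gamma}(m\eta)$ density is asymptotic to $m\eta e^{-g'}/g'$. So the intensity of $(d,g,g')$, divided by $\eta$, tends to
\[
me^{-g-g'}\ \text{ with }\lambda=\frac{g'e^d}{g}\qquad\text{or}\qquad m\lambda e^{-g-g'}\ \text{ with }\lambda=\frac{ge^d}{g'},
\]
for parents and children respectively. It is dominated by $C(1+g)(1+g')$ times its limit, which is integrable on $\{\lambda<2A\}$. This gives convergence and tightness. Finally, the ratio of two independent standard exponential variables is below $\lambda$ with probability $\lambda/(1+\lambda)$. Changing variables from $d$ to $\log\lambda$ gives \eqref{eq:meas}.
\end{proof}

\begin{lemma}\label{lem:dec}
Assume $H(t)$, and let $\ell\ge0$.
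\begin{itemize}
\item[(a)] If $s,s'\le t$ and $|s-s'|\le e^{\ell+2h}$, then $q^\pm(\ell,s)=q^\pm(\ell,s')+o(1)$. In particular, $q^\pm(\ell,s)=p+o(1)$ if $s\le e^{\ell+2h}$.
\item[(b)] $x^-(t)-o(1)\le\rho^K_\eta(t)\le x^+(t)+o(1)$.
\item[(c)] If $t\le\exp(\eta^{-3})$, then $q^+(\ell,t)-q^-(\ell,t)=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With probability $1-o(1)$, a new parent of a node of level $\ell$ has degree at least $e^{\ell+3h}$ and is quiet between $s$ and $s'$.

(b) With probability $1-o(1)$, the root is childless, its edges are steep, and its parents are strong on $[t-h,t]\cap[0,t]$. If the root rings in this interval, it copies a parent at its last ring, and we apply (a) and \eqref{eq:tv}. For $t\ge h$, it fails to ring with probability $e^{-h}$. For $t<h$, a root that has not rung keeps its initial strategy, and $x^\pm(t)=p+o(1)$.

(c) With probability $1-o(1)$, the root $w$ of the branch has no flat edge, and $w$ and its parents are strong on all of $[0,t]$. Here we use $t\exp(-ce^{h/2})\to0$. On this event, whether a ring on an edge at $w$ leads to copying is the same in all solutions, and $w$ never copies the outside node. The outside node can then affect only $\pi_w$, which is used at no other ring. Induction over the finitely many relevant rings shows that all solutions agree.
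\end{proof}

\subsection*{Step 4: Follow the strategies down the levels}

Take $A$ larger than the ratio of any two values taken by $U_C$ and $U_D$ on $[c_0/2,1]$.

\begin{lemma}\label{lem:down}
Assume $H(t)$ and $0\le L\le\log t-2h$. Let $X\subset[c_0/2,1]$ be a closed interval that contains $x^\pm(s)$ for all $s\in[t-e^{L+h},t]$. Put
\[
\theta^+=\frac{\max_XU_D}{\min_XU_C},\qquad\theta^-=\frac{\min_XU_D}{\max_XU_C}.
\]
There are absolutely continuous functions $z^\pm:[0,\eta^2L]\to[0,1]$ with
\[
z^\pm(0)=q^\pm(L,t)+o(1),\qquad\frac{dz^\pm}{d\sigma}=F(z^\pm,\theta^\mp)+O(1/A)+o(1)\quad\text{a.e.},
\]
such that, for $0\le\ell\le L$ and $\sigma=\eta^2(L-\ell)$,
\[
z^-(\sigma)-o(1)\le q^-(\ell,t)\le q^+(\ell,t)\le z^+(\sigma)+o(1).
\]
The errors are uniform in $X$, $L$, $t$ and $K$.
\end{lemma}

\begin{proof}
We prove the lower bound and write $\theta=\theta^+$.

\emph{The pair chain.} Consider two adjacent nodes with degree ratio $\lambda$. The younger has $m-1$ \emph{outer parents} and the older has $m$, all with fixed strategies. The younger rings on each of its $m$ edges at rate $\lambda$, and the older on each of its $m+1$ edges at rate $1$. A ring toward an outer parent copies that parent. At a ring between a cooperator of degree $k_C$ and a defector of degree $k_D$, the ringing node ends up cooperating exactly when $k_C>\theta k_D$. All these updates are monotone in the strategies.

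Let $Q_{\rm y}$ and $Q_{\rm o}$ be the stationary probabilities that the younger and the older cooperate, averaged over i.i.d.\ Bernoulli$(q)$ outer parents. If $\lambda$ lies outside the closed interval between $\theta$ and $1/\theta$, one node always follows the other. Each node then holds the strategy of an outer parent chosen by the clocks alone, so $Q_{\rm y}=Q_{\rm o}=q$.

Now suppose $\theta<\lambda<1/\theta$. Let the younger and the older have $i$ and $j$ defecting outer parents. The stationary probabilities $d_{\rm y},d_{\rm o},d$ that the younger, the older and both defect satisfy
\begin{gather*}
md_{\rm y}=i+d,\qquad(m+1)d_{\rm o}=j+d,\\
\lambda[id_{\rm o}-(m-1)d]+jd_{\rm y}-md=0 .
\end{gather*}
Thus $d=D_{ij}(\lambda)$, and averaging gives
\[
m(Q_{\rm y}-q)=(m+1)(Q_{\rm o}-q)=1-q-D(q,\lambda).
\]
The case $\theta>1$ follows by exchanging the strategies. In all cases,
\begin{equation}\label{eq:drift}
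\int_0^A\frac{m[(Q_{\rm y}-q)+\lambda(Q_{\rm o}-q)]}{1+\lambda}\,d\lambda=F(q,\theta).
\end{equation}

Let $w$ be the root of a branch, with level $\ell\in[h,L]$. Extend the clocks to negative times. Let $s_w$ be the time of the last ring before $t$ from $w$ toward a parent, and let $v(w)$ be that parent. It is uniform among the parents of $w$, independently of the tree.

\emph{No flat edge at $w$.} Suppose that $s_w\ge0$, that $w$ and $v=v(w)$ are strong on $[s_w,t]$, and that $v$ is quiet there. Then
\begin{equation}\label{eq:copy}
\xi_w(t)=\xi_{v(w)}(t)\quad\text{in every solution on }\B_w .
\end{equation}
Given the tree, $t-s_w$ has mean $k_w/m$ and is independent of the clocks in $\B_v$. By Lemma~\ref{lem:strong} and $t\ge e^{\ell+2h}$, the probability that $w$ has no flat edge but \eqref{eq:copy} fails is at most
\begin{equation}\label{eq:fail}
C\,\E[k_w/k_v;\,k_v\ge Ak_w]+o(\eta)\le C\eta/A+o(\eta).
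\end{equation}
The last step uses \eqref{eq:deg} and the bound $\eta$ on the density of $E$.

\emph{One flat edge at $w$.} Sample a flat edge $ww'$ from the normalized mean measure of Lemma~\ref{lem:flat}. Condition on the levels, strengths and degrees of its ends. By the Mecke formula for Poisson processes, the subtrees of their remaining neighbors keep their independent laws. By tightness, both degrees are of order $e^\ell$, and hence below $K$. Put $I=[t-e^\ell/\eta,t]$. The following three statements hold with probability $1-o(1)$.

(i) All other edges at $w$ and $w'$ in the branch are steep. The $2m-1$ outer parents $v_1,v_2,\dots$ have levels at least $\ell+4h$. They are strong and quiet on $I$, and $w,w'$ are strong on $I$. This follows from \eqref{eq:child}, \eqref{eq:deg} and Lemma~\ref{lem:strong}. So during $I$ the pair can change only at \emph{active} rings, namely those toward each other or toward an outer parent.

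(ii) Going backward from $t$, we meet two consecutive active rings at which $w$ and $w'$ each copy an outer parent. These rings and all later active rings lie in $I$ and are more than $h$ apart. Indeed, their number is tight and the active clocks have rates of order $e^{-\ell}$.

(iii) Let $s$ be the time of one of these rings between $w$ and $w'$, and let $a\in\{w,w'\}$. In every solution, just before $s$,
\begin{equation}\label{eq:frac}
\frac{n_a}{k_a}=\frac{\xi_a+(m-1)x}{m}+o(1)\quad\text{for some }x\in X .
\end{equation}

To prove (iii), condition on the active clocks, which are independent of the subtrees of the remaining children. By (ii), $\xi_a$ is constant on $[s-h,s)$. With probability $1-o(1)$, a given child $u$ of $a$ is childless, last rang at some $s'\in[s-h,s)$, and has steep edges to new parents that are strong on $[s-h,s]$. With probability $1/m$, that ring pointed to $a$, and then $\xi_u=\xi_a$. Otherwise it pointed to a new parent $v$, and then $Y_v^-(s')\le\xi_u\le Y_v^+(s')$. By \eqref{eq:tv}, these two bounds have means within $o(1)$ of $X$. They are functions of the subtree of $u$, and so are the events just listed. The law of large numbers over the i.i.d.\ children gives \eqref{eq:frac} for all solutions at once.

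By \eqref{eq:frac}, $\pi_a/k_a$ equals $U_C(x)+o(1)$ or $U_D(x)+o(1)$, according to the strategy of $a$. The marks of these rings are tight, and the limiting law of $\lambda$ has no atoms. So with probability $1-o(1)$, the cooperator wins each of these rings whenever $k_C>\theta k_D$. By monotonicity,
\begin{equation}\label{eq:pair}
\xi_w(t)\ge\psi\bigl(\xi_{v_1}(t),\dots,\xi_{v_{2m-1}}(t)\bigr)\quad\text{in every solution on }\B_w .
\end{equation}
Here $\psi$ is the increasing function that gives the state of $w$ in the pair chain driven by the active rings. Since these rings extend back to $-\infty$, $\psi$ samples the stationary law, as in coupling from the past \cite{PW}.

\emph{The recursion.} For the root $w$ of any branch, define $W_w\in\{0,1\}$ as follows. If its level exceeds $L$, set $W_w=Y^-_w(t)$. If its level is in $[h,L]$, set
\begin{itemize}
\item $W_w=W_{v(w)}$ when there is no flat edge and \eqref{eq:copy} holds;
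\item $W_w=\psi(W_{v_1},\dots,W_{v_{2m-1}})$ when there is one flat edge and both (i) and \eqref{eq:pair} hold.
\end{itemize}
In all other cases set $W_w=0$.

The recursion ends almost surely. Indeed, iterating $w\mapsto v(w)$ raises the level by i.i.d.\ copies of $E$, and the second rule raises it by at least $4h$. Solutions restrict across steep edges, so induction gives $W_w\le Y_w^-(t)$.

Let $y(\ell)$ be the mean of $W_w$ at level $\ell$, and let $z(\ell)=\E\,y(\ell+E)$. Then
\[
z(\ell)\le q^-(\ell,t),\qquad z(L)=q^-(L,t),\qquad z'=\eta(z-y)\quad\text{a.e.}
\]
Moreover, $y(\ell)-z(\ell)=\E[W_w-W_{v(w)}]$. We evaluate this expectation for $h\le\ell\le L-h$.

The event of no flat edge contributes $O(\eta/A)+o(\eta)$ by \eqref{eq:fail}. Two or more flat edges contribute $o(\eta)$. For a sampled flat edge, the variables $W_{v_i}$ are independent of each other and of the active clocks. Their means are $z(\ell)+o(1)$, since $|z'|\le\eta$ and the level difference is tight. So $W_w$ has conditional mean $Q_{\rm y}+o(1)$ if $w$ is the younger end and $Q_{\rm o}+o(1)$ if it is the older, evaluated at $q=z(\ell)$.

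The conditional mean of $W_{v(w)}$ is $z(\ell)+o(1)$. This is immediate if $v(w)$ is an outer parent. If $v(w)=w'$, then with probability $1-o(1)$ the level of $w'$ is at most $L$ and (i) and (ii) hold. In that case $W_{w'}=W_{v(w')}$, and $v(w')$ is an outer parent.

Combining \eqref{eq:meas} and \eqref{eq:drift}, we obtain
\[
-z'(\ell)=\eta^2\bigl[F(z(\ell),\theta)+O(1/A)+o(1)\bigr]\quad\text{a.e. on }[h,L-h].
\]
Take $z^-(\sigma)=z(L-\sigma/\eta^2)$ on this range, and extend it to both ends by the flow $\Phi^\theta$. The end pieces cost only $O(\eta h)=o(1)$. If $L<2h$, the claim follows directly from \eqref{eq:tv}. For the upper bound, use $Y^+$, $\theta^-$ and the default value $1$, and reverse \eqref{eq:pair}.
\end{proof}

The estimates above are uniform for each fixed $A$. We may therefore let $A=A(\eta)\to\infty$ so slowly that all errors in Lemmas~\ref{lem:dec} and~\ref{lem:down} tend to zero. We do so from now on. When $\eta^2L$ is bounded, Gr\"onwall's inequality then gives
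\begin{equation}\label{eq:sand}
\Phi^{\theta^+}_\sigma\bigl(q^-(L,t)\bigr)-o(1)\le q^\pm(\ell,t)\le\Phi^{\theta^-}_\sigma\bigl(q^+(L,t)\bigr)+o(1).
\end{equation}

\subsection*{Step 5: Close the equation}

Choose $0<c_0<\min_{\tau\le\tau_0}\Psi(\tau)$. Constants may now depend on $\tau_0$. Let $t_*=\lceil e^{\tau_0/\eta^2}\rceil$, and let $K=K(\eta)\ge t_*$ be arbitrary. Let $\hat t$ be the largest integer in $[1,t_*]$ for which $H(\hat t)$ holds. It exists because $x^-(0)=p$.

Write $q=q^-$ and $x=x^-$. Up to time $\hat t$, Lemma~\ref{lem:dec} gives $q^+=q+o(1)$ and $x\ge c_0-o(1)$. In particular, $X=[c_0/2,1]$ is always allowed in \eqref{eq:sand}.

Fix a sequence $\eta\to0$ and $\tau\in[0,\tau_0]$. Let $\mathcal T$ be the set of sequences of times $s=s(\eta)\le\hat t$ with $\eta^2\log(1+s)\to\tau$. We claim that
\begin{equation}\label{eq:claim}
x(s)\to\Psi(\tau)\qquad\text{for every }s\in\mathcal T .
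\end{equation}
If $s\le e^{2h}$, then $x(s)=p+o(1)$ by Lemma~\ref{lem:dec}(a). Otherwise the same lemma gives $q(L,s)=p+o(1)$ for $L=\log s-2h$. Together with \eqref{eq:sand}, this proves \eqref{eq:claim} for $\tau=0$. For $\tau>0$ it gives
\begin{equation}\label{eq:top}
q(\sigma/\eta^2,s)=p+O(\tau-\sigma)+o(1),\qquad 0\le\sigma<\tau .
\end{equation}

It remains to exclude oscillations of $x$ on shorter time scales. For $0\le\sigma<\tau$, define
\[
\omega(\sigma)=\sup\bigl\{\limsup|x(s)-x(\tilde s)|:\ s,\tilde s\in\mathcal T,\ \limsup\eta^2\log|s-\tilde s|\le\sigma\bigr\}.
\]
Let $s\in\mathcal T$ and $\eta^2L\to\sigma$. Every sequence of times in $[s-e^{L+h},s]$ belongs to $\mathcal T$. So in Lemma~\ref{lem:down} we may take an interval $X$ that contains $x(s)$ and has length at most $2\omega(\sigma)+o(1)$. For $0\le\sigma'<\sigma$, \eqref{eq:sand} becomes
\begin{equation}\label{eq:piece}
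q(\sigma'/\eta^2,s)=\Phi^{\theta(x(s))}_{\sigma-\sigma'}\bigl(q(L,s)\bigr)+O\bigl((\sigma-\sigma')\omega(\sigma)\bigr)+o(1).
\end{equation}
Suppose that $\sigma'=0$ or $\omega(\sigma')=0$. Apply \eqref{eq:piece} from $\sigma$ to $\sigma'$ and, if $\sigma'>0$, again from $\sigma'$ to $0$. This gives
\begin{equation}\label{eq:self}
x(s)-\Phi^{\theta(x(s))}_\sigma\bigl(q(L,s)\bigr)=O\bigl((\sigma-\sigma')\omega(\sigma)\bigr)+o(1).
\end{equation}

Take $s,\tilde s$ as in the definition of $\omega(\sigma)$, and let $L=\max\{\sigma/\eta^2,\log|s-\tilde s|\}$. By Lemma~\ref{lem:dec}(a), $q(L,s)=q(L,\tilde s)+o(1)$. Subtract the two instances of \eqref{eq:self} and use \eqref{eq:slope}. We get
\[
\omega(\sigma)\le C(\sigma-\sigma')\,\omega(\sigma).
\]
Hence $\omega(\sigma)=0$ whenever $\sigma-\sigma'<1/C$. Starting from $\sigma'=0$, finitely many steps show that $\omega$ vanishes on $(0,\tau)$.

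Now insert \eqref{eq:top} into \eqref{eq:self} and let $\sigma\uparrow\tau$. We find $x(s)-\Phi_\tau^{\theta(x(s))}(p)\to0$, and \eqref{eq:slope} gives \eqref{eq:claim}. By passing to subsequences, we conclude that
\begin{equation}\label{eq:unif}
\sup_{s\le\hat t}\bigl|x^\pm(s)-\Psi\bigl(\eta^2\log(1+s)\bigr)\bigr|\to0 .
\end{equation}
For small $\eta$, this implies $x^-\ge c_0$ on $[0,\hat t]$, which is $H(\hat t+1)$. Therefore $\hat t=t_*$. By Lemma~\ref{lem:dec}(b), \eqref{eq:unif} also holds for $\rho^K_\eta$. Since $K(\eta)$ was arbitrary, the convergence is uniform in $K\ge t_*$ and passes to $\rho_\eta$. This proves Theorem~\ref{thm:main}.\qed

\section{Outcomes of evolutionary pairwise games on growing networks}

\subsection{Equilibrium frequencies of cooperators}

\begin{corollary}\label{cor:eq}
Under the assumptions of Theorem~\ref{thm:main},
\[
\lim_{\tau\to\infty}\ \lim_{\eta\downarrow0}\ \rho_\eta\bigl(e^{\tau/\eta^2}\bigr)=\rho^*:=\sup\bigl(\{0\}\cup\{x\in(0,1]:\theta(x)<1\}\bigr).
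\]
In particular, $\rho^*=1$ if and only if $mR\ge(m-1)T+P$. For the weak PD and the SG,
\[
\rho^*_{\rm PD}=\min\Bigl\{1,\frac1{(m-1)(b-1)}\Bigr\},\qquad
\rho^*_{\rm SG}=\min\Bigl\{1,\frac m{m-1}-r\Bigr\}.
\]
\end{corollary}

\begin{proof}
If $0<x<\rho^*$, then $\theta(x)<1$, so $\Phi_\tau^{\theta(x)}(p)\to1$. By \eqref{eq:slope}, $\Psi(\tau)>x$ for large $\tau$. If $\rho^*<x\le1$, then $\theta(x)>1$, the flow tends to $0$, and $\Psi(\tau)<x$ for large $\tau$. The two formulas follow by solving $U_C=U_D$.
\end{proof}

The equilibrium depends on neither $\alpha$ nor $p$. At average degree four, $\rho^*_{\rm SG}=1$ for every $0<r<1$, and $\rho^*_{\rm PD}=1$ exactly for $b\le2$. These are the parameter ranges simulated in \cite{SP}.

At average degree eight, the ranges of full cooperation shrink to $b\le4/3$ and $r\le1/3$. This agrees in direction with the decline that Wang, Li and Wang observed between these two degrees \cite{WLW}. As $m\to\infty$, the formulas approach the well-mixed values $0$ and $1-r$.

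\subsection{The persistence of cooperation}

Corollary~\ref{cor:eq} lets $\eta$ tend to zero before $\tau$ tends to infinity. Strictly inside the range of full cooperation, the conclusion also holds for a fixed exponent and all later times.

\begin{theorem}\label{thm:persist}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $mR>(m-1)T+P$. For every $\varepsilon>0$ there are $\tau_1,\eta_0>0$ such that
\[
\rho_\eta(t)\ge1-\varepsilon\qquad\text{for all }0<\eta<\eta_0\text{ and all }t\ge e^{\tau_1/\eta^2}.
\]
For $m=2$, this applies to every weak PD with $1<b<2$ and to every SG.
\end{theorem}

\begin{proof}
Here $\theta(1)<1$, so $\Psi\ge p$ and we may take $c_0=p/2$. We may assume that $\varepsilon<1/2$ is so small that $X=[1-\varepsilon,1]$ gives $\theta^+<1$. Let $f>0$ be the minimum of $F(\cdot,\theta^+)$ on $[p/2,1-\varepsilon/2]$. Choose $\tau_1>0$ with $\Psi\ge1-\varepsilon/2$ on $[\tau_1,\infty)$. Put $\tau_2=\tau_1+2/f$ and $t_i=e^{\tau_i/\eta^2}$.

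By \eqref{eq:unif}, for small $\eta$ and all $K\ge t_2+1$, we have $x^-\ge c_0$ on $[0,t_2]$ and $x^-\ge1-\varepsilon$ on $[t_1,t_2]$.

Suppose that $x^-\ge1-\varepsilon$ on $[t_1,t]$, where $t_2\le t\le K-1$. Then $H(t+1)$ holds. Apply Lemma~\ref{lem:down} with $L=\log t-2h$. Its time window lies in $[t/2,t]\subset[t_1,t]$, so the interval $X$ is allowed. By Lemma~\ref{lem:dec}(a), $z^-$ starts at $p+o(1)$. Its derivative is at least $f/2$ while it lies in $[p/2,1-\varepsilon/2]$, and it runs for a time $\eta^2L\ge2/f$. Hence
\[
x^-(t)\ge1-\varepsilon/2-o(1).
\]
Lemma~\ref{lem:dec}(a) now gives $x^-\ge1-\varepsilon$ on $[t,t+1]$.

This step does not use Lemma~\ref{lem:dec}(c), and its errors are uniform in $t$ and $K$. So for one choice of $\eta_0$, induction gives $x^-\ge1-\varepsilon$ on $[t_1,K-1]$. Apply Lemma~\ref{lem:dec}(b) and let $K\to\infty$. We get $\rho_\eta(t)\ge1-2\varepsilon$ for all $t\ge t_1$, which suffices because $\varepsilon$ was arbitrary.
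\end{proof}

\subsection{The behavior of hubs}

The proof also locates the selection. Since $\omega=0$, equations \eqref{eq:top} and \eqref{eq:piece} give
\[
q^\pm\bigl(\sigma/\eta^2,e^{\tau/\eta^2}\bigr)\to\Phi^{\theta(\Psi(\tau))}_{\tau-\sigma}(p),\qquad0\le\sigma<\tau .
\]
Typical hubs whose degree far exceeds the elapsed time still hold their initial strategies. Below that scale, the frequency of cooperators changes from level to level through contests between hubs of comparable degree. The nodes of degree $m$ then reproduce the frequency reached at the lowest levels.

These small nodes also supply the payoffs of all hubs. Each one follows a given parent for a fraction $1/m$ of the time, so it returns that share of the hub's behavior to the hub. At an interior equilibrium $\rho^*$, cooperating and defecting hubs earn the same payoff per edge.

\section{Discussion and Conclusion}

We have derived an exact limit for Fermi imitation on preferential attachment networks whose degree exponent approaches $2$. For games satisfying \eqref{eq:ass}, the trajectory reduces to the scalar equation \eqref{eq:main}. Its equilibrium is full cooperation exactly when $mR\ge(m-1)T+P$. The feedback between a hub and its neighbors had been described qualitatively in \cite{SPL,SF,WLW}. In this regime it yields an exact threshold and an exact equilibrium frequency.

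Several restrictions remain. The network size tends to infinity first, and the time scale $e^{\tau/\eta^2}$ is very long, so the formulas are not numerical predictions for networks of simulated size. When $mR\le(m-1)T+P$, we have not determined the limit $t\to\infty$ at fixed $\eta$. Our proofs need nonnegative payoffs and $m\ge2$. For the exponent $3$, we prove only that the large-network limit exists.

The proof also relies on the way the network grows. For small $\eta$, almost every edge joins a node of degree $m$ to a hub. After random rewiring with the same degrees, about half of the edges at a hub would lead to other hubs. We therefore expect the configuration model to have a lower threshold for the temptation. Proving this would separate the role of growth, stressed by Santos and Pacheco, from that of the degree distribution.

\end{document}
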